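# Limit Laws for Finite Stochastic Games: How Fast Does the Breaking Point Grow?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many disturbances are needed to keep an agent from its target for $t$ steps. The answer comes from a limit theorem for the total cost in an arbitrary finite zero-sum stochastic game, with simultaneous moves and no ergodicity assumption.

The optimal probability of keeping the cost below $xt$ converges to a limit law at its continuity points. Every atom $f$ of this law splits into finitely many further limit laws, at scales $t^\alpha$ with rational $\alpha$, and a part within bounded distance of $ft$.

Consequently, for all but finitely many probability thresholds, a sublinear breaking point is bounded or has exact order $t^\alpha$. Every rational $\alpha\in(0,1)$ occurs when the effect of a disturbance may depend on the agent's simultaneous action. In turn-based games the only intermediate scale is $\sqrt t$, which gives a central limit theorem for all finite turn-based stochastic games.

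## 1 Introduction and Motivation

A controller can be judged by the number of faults needed to defeat it. Grover et al. [1] brought this idea to stochastic games. An adversary may *disturb* the agent's decisions, and the *breaking point* is the amount of disturbance that pushes the success probability down to a threshold $p$. They measure it by a count when finitely many disturbances suffice, and otherwise by a frequency.

**Between a Count and a Frequency.** Give the agent a deadline $t$, and let $\mathcal B_t(p)$ be the best breaking point it can achieve. A count describes a bounded sequence $\mathcal B_t(p)$, and a frequency describes the slope of a linearly growing one. This leaves two questions.

1. Can the breaking point grow at an intermediate rate, such as $\log t$ or $t^{2/3}$?
2. A whole interval of thresholds often shares one frequency $f$. How far from $ft$ is the breaking point, and how does the distance depend on $p$?

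**From Expectations to Distributions.** Both questions concern quantiles of the total cost. The classical asymptotic theory of stochastic games [4] concerns its expectation, which satisfies a finite-dimensional recursion. A quantile depends on the cost accumulated so far, so its recursion has infinitely many states. For general games with infinitely many states, even the limit of the average value can fail to exist [6].

We recover finite dimension locally. Exponential functions of the budget can match any nonzero slope and curvature, and the recursion acts on them through finitely many inequalities. By o-minimality, solvability of these inequalities cannot oscillate as the horizon grows. A maximum principle then turns this local fact into convergence.

**Assumptions on the Model.** States and actions are finite, both players observe the history, and both may randomize. The agent's strategy may depend on the deadline and the threshold.

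**Summary of the Contribution.**

- We prove a limit theorem for the total cost of every finite zero-sum stochastic game (Theorem 1). It gives a first-order law and resolves each of its atoms at finitely many rational scales.
- We derive the growth of the breaking point outside a small set of thresholds (Corollary 1). In particular, growth of order $\log t$ can occur for at most finitely many thresholds.
- For turn-based games, we show that $1/2$ is the only intermediate exponent (Theorem 2).
- With action-dependent disturbances, we realize every rational exponent in $(0,1)$ (Theorem 3).

| Model | Sublinear $\mathcal B_t(p)$ | $\lvert\mathcal B_t(p)-ft\rvert$ inside an atom $f$ |
|---|---|---|
| Turn-based, as in [1] | bounded | bounded or $\Theta(\sqrt t)$ |
| Simultaneous moves | bounded or $\Theta(t^\alpha)$, $\alpha\in\mathbb Q$ | bounded or $\Theta(t^\alpha)$, $\alpha\in\mathbb Q$ |

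*Table 1. Each entry holds for all but finitely many thresholds $p$ (per atom, in the last column).*

**Related Work.** Resilience against intermittent disturbances originates in [2, 3], and [1] introduced the stochastic version. For given horizons or budgets, the complexity of related problems is studied in [11, 12].

Bewley and Kohlberg [4] proved that the expected average payoff converges. They also expanded the expected total payoff in rational powers of $t$, up to a logarithmic error. Theorem 1 is a distributional counterpart. Bolte, Gaubert and Vigeral [5] applied o-minimality to stochastic games with finitely many states.

Distributional results are known under additional structure. They include weak approachability in repeated games [7], asymptotic normality in ergodic controlled Markov chains [8], Peng's central limit theorem for sublinear expectations [9], and mean-payoff threshold objectives in turn-based games [10]. We know of no earlier result of this kind for arbitrary finite stochastic games, nor of a central limit theorem for arbitrary turn-based ones.

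We borrow several tools: sup-convolutions and generic contact points from viscosity solutions [13], perturbed test functions [14], a resolvent estimate from nonlinear semigroups [15], and exponential utilities [16]. Our examples combine the hide-or-run and Purgatory gadgets [18].

## 2 Preliminaries

**Definition 1.** A *stochastic game* has finitely many states $S$, an initial state $s_0$, and an absorbing, possibly empty, target set $G$. In state $s$, the agent and the adversary simultaneously choose $a$ and $b$ from finite sets. A real cost $c(s,a,b)$ is incurred, and the next state has law $P(\cdot\mid s,a,b)$.

Let $V_t(s,k)$ be the value of the $t$-step game from $s$ in which the adversary maximizes, and the agent minimizes, the probability that

$$G\text{ is avoided and the total cost is at most }k.$$

For $G=\emptyset$, this is the game-theoretic distribution function of the total cost. We write $\operatorname{val}$ for the value of a matrix game in which the adversary maximizes.

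**Turn-Based Games.** We call a game *turn-based* if, in each state, at most one move $b$ has a transition law or cost that depends on $a$. This covers ordinary turn-based games. It also covers the model of [1], where that move is "do not disturb". The one-step matrix games then have pure saddle points.

**Profiles.** A *profile* is a bounded function $u:S\times\mathbb R\to\mathbb R$ that is nondecreasing in its second argument. We often omit the state, and inequalities then hold in every state. We write $\|\cdot\|$ for the supremum norm and put $u^{[K]}(x)=u(Kx)$.

The notation $u_n\Rightarrow u$ means convergence at the continuity points of $u$. By Helly's theorem, every uniformly bounded sequence of profiles has a convergent subsequence. If $u_n\Rightarrow u$ and $x_n\to x$, then

$$u(s,x-)\le\liminf u_n(s,x_n)\le\limsup u_n(s,x_n)\le u(s,x+), \tag{1}$$

and each outer bound is the limit for some choice of $x_n$.

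**Definable Sets.** *Definable* means first-order definable, with real parameters, in the real field with restricted analytic functions. This includes $\operatorname{val}$, rational powers, and $\exp$ on $[-1,1]$. We use two facts [17].

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(O2)** For a definable function $H(w,K)$ there is a finite set of rationals with the following property. For every parameter $w$, either $H(w,K)=0$ for all large $K$, or $H(w,K)\sim CK^{-\gamma}$ as $K\to\infty$, with $C\ne0$ and $\gamma$ in that set.

## 3 Stochastic Games with Disturbances and a Deadline

**Definition 2.** A *stochastic game with disturbances* (SGD) is a stochastic game whose costs lie in $\{0,1\}$ and do not depend on $a$, and in which every state offers a move of cost $0$. Moves of cost $1$ are *disturbances*.

Unlike in [1], the effect of a disturbance may depend on the action that it disturbs.

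### 3.1 The Breaking Point for a Deadline

**Definition 3.** Let $0<p<1$. The breaking point of an agent strategy for deadline $t$ is the least $k$ such that the adversary, disturbing at most $k$ times on every run, can make the probability of reaching $G$ within $t$ steps at most $p$. If there is no such $k$, it is $\natural$, which exceeds every number. Its maximum over agent strategies is $\mathcal B_t(p)$.

The adversary can always stop disturbing when its budget is spent. Hence

$$\mathcal B_t(p)\le k\iff V_t(s_0,k)\ge1-p. \tag{2}$$

### 3.2 The Centered Operator

Fix any stochastic game and a real number $f$. Put $g=c-f$ and $\Gamma=1+\max|g|$, and define

$$(Tu)(s,k)=\operatorname{val}\sum_{s'}P(s'\mid s,a,b)\,u\bigl(s',k-g(s,a,b)\bigr).$$

By backward induction, $U_t(s,k):=V_t(s,ft+k)$ satisfies $U_t=T^tU_0$.

For $0<\lambda\le1$, the *resolvent* $R_\lambda\varphi$ is the unique bounded solution of

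$$u-Tu=\lambda(\varphi-u).$$

It exists because $u\mapsto(Tu+\lambda\varphi)/(1+\lambda)$ is a contraction.

Both $T$ and $R_\lambda$ are order-preserving and map profiles to profiles. They commute with translations in $k$, with adding constants, and with multiplication by positive constants. They also commute with taking one-sided limits in $k$, so we may use right- or left-continuous versions as convenient.

The substitution $u(k)\mapsto1-u(-k)$ turns $T$ into the operator of the *mirror game*, in which the players are exchanged and $g$ is negated.

## 4 Limit Laws

We alternate between two tasks: proving convergence at one scale, and finding the scale at which the limit's jump at the origin must be examined next. Proofs are in Appendix A.

### 4.1 Steps and Patches

**Definition 4.** A *step* $\psi=(w^-,w^+)$ is a profile equal to $w^-$ for $k<0$ and to $w^+$ for $k\ge0$, where $0\le w^-\le w^+\le1$ are vectors with $Tw^\pm=w^\pm$.

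For $r\in[0,1]$, the step is *$r$-tight* if for every $\varepsilon>0$ there is $C$ such that, for all $\lambda\in(0,1]$,

$$\psi(\cdot-C\lambda^{-r})-\varepsilon\ \le\ R_\lambda\psi\ \le\ \psi(\cdot+C\lambda^{-r})+\varepsilon. \tag{3}$$

**Lemma 1.** Every step is $1$-tight. If $\psi$ is $r$-tight, then for every $\varepsilon>0$ there is $C$ with $\psi(\cdot-Ct^r)-\varepsilon\le T^t\psi\le\psi(\cdot+Ct^r)+\varepsilon$ for all $t\ge1$.

The next definition describes functions $y_se^{\Theta k}$ on a set of states, with fixed payoffs for leaving that set.

**Definition 5.** Let $\emptyset\ne Z\subseteq S$, $\Theta\in\mathbb R$, $d\in\mathbb R^{S\setminus Z}$ and $\rho\in\mathbb R^Z$. A *$(\Theta,d,\rho)$-patch* on $Z$ is a vector $y\in\mathbb R^Z$ such that, for all $s\in Z$,

$$y_s\le\rho_s+\operatorname{val}\Bigl[e^{-\Theta g(s,a,b)}\sum_{s'\in Z}P(s'\mid s,a,b)\,y_{s'}+\sum_{s'\notin Z}P(s'\mid s,a,b)\,d_{s'}\Bigr].$$

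We identify scalars with constant vectors. A patch can be extracted from one profile and used to constrain another.

**Lemma 2 (extraction).** Let $K_n\to\infty$, and let $u_n$ be uniformly bounded profiles with $u_n^{[K_n]}\Rightarrow u$, all taken right-continuous. Suppose that for each $s\in Z$ and all $x$ near $x_0$,

$$u(s,x)\le h+qe^{\theta(x-x_0)},\qquad\text{with equality exactly at }x_0.$$

Let $d_{s'}>u(s',x_0)-h$ for $s'\notin Z$. Then for $s\in Z$ there are points $x_{n,s}\to x_0$ with $u_n(s,K_nx_{n,s})\to u(s,x_0)$. Moreover, for large $n$ there are $(\theta/K_n,d,\rho^n)$-patches $y^n\to q$, where

$$\rho^n_s=e^{-\theta(x_{n,s}-x_0)}\,(u_n-Tu_n)(s,K_nx_{n,s}).$$

**Lemma 3 (insertion).** Let $y$ be a $(\Theta,d,\rho)$-patch, $s\in Z$ and $\mu>0$. Suppose that $u(s,k)=h+\mu y_s$ and that, for $|j|\le\Gamma$,

$$u(s',k+j)\ge h+\mu e^{\Theta j}y_{s'}\quad(s'\in Z),\qquad u(s',k+j)\ge h+\mu d_{s'}\quad(s'\notin Z).$$

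Then $(u-Tu)(s,k)\le\mu\rho_s$.

### 4.2 Convergence at a Given Scale

If two subsequences had different limits, we could fit an exponential between them. We extract a patch along the first subsequence, carry it to the second by (O1), and insert it there to get a contradiction.

**Lemma 4.** Let $r>0$ be rational. Let $\varphi_\lambda$ be $[0,1]$-valued profiles with $\varphi_\lambda^{[\lambda^{-r}]}\Rightarrow\varphi$ as $\lambda\to0$. Suppose that all subsequential limits of $(R_\lambda\varphi_\lambda)^{[\lambda^{-r}]}$ have the same limits $w^\pm$ at $\pm\infty$. Then $(R_\lambda\varphi_\lambda)^{[\lambda^{-r}]}$ converges as $\lambda\to0$.

A bounded number of resolvents approximates a fixed deadline, which gives the following.

**Lemma 5.** If $\psi$ is $r$-tight for a rational $r\in(0,1]$, then $(T^t\psi)^{[t^r]}\Rightarrow F$ for a profile $F$ with $F(\pm\infty)=w^\pm$.

### 4.3 Finding the Next Scale

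Let $\psi$ be a step. For each $\ell$ such that $Z_\ell=\{s:w^-_s<w^+_s=\ell\}$ is nonempty, and for $K\ge\Gamma$, $q>0$ and $0<\eta<1$, we define the *defect* $\Lambda_\ell(K,q,\eta)$. It is the least scalar $\rho\ge0$ for which there is a $(-1/K,d,\rho)$-patch $y$ on $Z_\ell$ with

$$\|y+q\|\le\eta q,\qquad d_{s'}=w^+_{s'}-\ell-q+\eta.$$

The minimum exists by compactness. For each choice of $Z_\ell$, it is definable jointly in $K,q,\eta,\ell,w^+,P$ and $g$.

A jump that survives at scale $t^\beta$ has small defects. Small defects, in turn, confine it to a finer scale.

**Lemma 6.** Let $U_t=T^tU_0$ for any $[0,1]$-valued profile $U_0$, and suppose $U_t^{[t^\beta]}\Rightarrow F$ with $0<\beta\le1$. Then $\psi=(F(0-),F(0+))$ is a step, and $\Lambda_\ell(K,q,\eta)=o(K^{-1/\beta})$ for all fixed $\ell,q,\eta$.

**Lemma 7.** Let $r\in[0,1]$ be rational. Suppose $\Lambda_\ell(K,q,\eta)=O(K^{-1/r})$ for all fixed $\ell,q,\eta$, where $K^{-1/0}$ means $0$. Then $\psi$ satisfies the lower bound in (3).

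The finer behavior depends only on the step.

**Lemma 8.** In the situation of Lemma 6, suppose that $\psi$ is $r$-tight with $r<\beta$. For every $\varepsilon>0$ there are $C,\delta>0$ such that, for all large $t$ and $|k|\le\delta t^\beta$,

$$T^t\psi(k-C)-\varepsilon\le U_t(k)\le T^t\psi(k+C)+\varepsilon.$$

### 4.4 The Limit Theorem

By (O2), the defects have only finitely many possible exponents, so the descent through the scales ends.

**Theorem 1.** For every finite stochastic game there is a finite set $E\subset\mathbb Q\cap(0,1)$, depending only on the numbers of states and actions, with the following property. For every $f\in\mathbb R$ there are $m\ge0$, exponents $1=\alpha_0>\alpha_1>\dots>\alpha_m$ with $\alpha_1,\dots,\alpha_m\in E$, and profiles $F_0,\dots,F_m$ such that:

1. For all $i$ and $s$, and at every continuity point $x$ of $F_i(s,\cdot)$,
$$\lim_{t\to\infty}V_t(s,\ ft+x\,t^{\alpha_i})=F_i(s,x).$$
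2. No probability is lost between scales: $F_i(\pm\infty)=F_{i-1}(0\pm)$ for $1\le i\le m$.
3. The remaining jump has bounded width. For every $\varepsilon>0$ there is $C$ such that, for all large $t$,
$$V_t(ft-C)\le F_m(0-)+\varepsilon,\qquad V_t(ft+C)\ge F_m(0+)-\varepsilon.$$

Let $\Phi$ be the function $F_0(s_0,\cdot)$ for $f=0$. It is the first-order law: $V_t(s_0,xt)\to\Phi(x)$ at its continuity points.

**Corollary 1.** In every SGD the following hold.

1. If $1-p>\Phi(\infty)$, then $\mathcal B_t(p)=\natural$ for large $t$. For all but countably many other $p$, the ratio $\mathcal B_t(p)/t$ converges.
2. Fix $f$, and consider the thresholds with $\Phi(f-)<1-p<\Phi(f+)$. For all but finitely many of them, $|\mathcal B_t(p)-ft|$ is bounded or is $\Theta(t^\alpha)$ with $\alpha\in E$. In the latter case, with countably many exceptions,
$$\mathcal B_t(p)=ft+\gamma\,t^\alpha+o(t^\alpha)\qquad\text{for some }\gamma\ne0.$$
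3. For all but finitely many $p$, if $\liminf_t\mathcal B_t(p)/t=0$, then $\mathcal B_t(p)$ is bounded or is $\Theta(t^\alpha)$ with $\alpha\in E$.

## 5 Which Exponents Occur?

Proofs for this section are in Appendix B.

### 5.1 Turn-Based Games

When pure moves are optimal, defects are governed by a linear program.

**Lemma 9.** Consider a step in a turn-based game or its mirror game, and fix $\ell$. Each condition on $\Lambda_\ell$ below is meant for all fixed $q,\eta$.

1. If $\Lambda_\ell=o(K^{-1})$, then $\Lambda_\ell=O(K^{-2})$.
2. If $\Lambda_\ell=o(K^{-2})$, or if $\Lambda_\ell=o(K^{-1})$ and $g\ge0$, then $\Lambda_\ell=0$ for large $K$.

The first-order law follows from known results on memoryless strategies.

**Lemma 10.** In a turn-based SGD with rational probabilities, $\Phi$ is piecewise constant with finitely many jumps, all at rational points.

**Theorem 2.** In every finite turn-based stochastic game, Theorem 1 holds for every $f$ with $m=1$ and $\alpha_1=1/2$. If the costs are nonnegative, it holds for $f=0$ with $m=0$.

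In a turn-based SGD with rational probabilities, all but finitely many $p$ satisfy one of the following:

- $\mathcal B_t(p)=\natural$ for large $t$;
- $\mathcal B_t(p)$ is bounded;
- $\mathcal B_t(p)=ft+O(\sqrt t)$ for a rational $f>0$.

In the last case, $(\mathcal B_t(p)-ft)/\sqrt t$ converges for all but countably many $p$.

### 5.2 Action-Dependent Disturbances

Fix integers $1\le m_0<m_1$. The game starts at a *gate*. Without a disturbance, the gate leads to $G$. A disturbance sends the agent to the state $(m_0,0)$ of a detour.

The detour has states $(m,i)$ for $m_0\le m<m_1$ and $0\le i<m$. We identify $(m,m)$ with the gate and $(m_1,0)$ with a losing sink. The transitions from $(m,i)$ are:

| | undisturbed | disturbed |
|---|---|---|
| run | $(m,i+1)$ | $(m+1,0)$ |
| hide | $(m,0)$ | gate |

Running rarely makes the detour safe but slow. The deadline limits how cautious the agent can be.

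**Theorem 3.** In this SGD, $\mathcal B_t(p)=\Theta(t^{1-m_0/m_1})$ for every $p\in(0,1)$. Thus every rational exponent in $(0,1)$ occurs, even with deterministic transitions and an adversary whose only choice is whether to disturb.

## 6 Conclusions and Future Work

Outside finitely many thresholds, counts and frequencies exhaust the growth rates of breaking points in turn-based games. With simultaneous moves, the additional rates are exactly the rational powers. Both facts follow from one limit theorem for the total cost.

The theorem proves existence and gives no formula or algorithm for the limit laws. It does not describe exceptional thresholds, or second-order terms where $\Phi$ is continuous. Several simultaneous budgets also remain open, because a single exponential cannot match a general Hessian.

## A Limit Laws (Section 4)

### A.1 Steps and Patches

**Proof of Lemma 1.** Let $u=R_\lambda\psi$, so that $w^-\le u\le w^+$. From $u=(Tu+\lambda\psi)/(1+\lambda)$, induction on $j$ gives $u(k)\ge w^+-(1+\lambda)^{-j}$ for $k\ge j\Gamma$. The bound on the negative side is symmetric. Hence $\psi$ is $1$-tight.

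For the second claim take $v=R_{\varepsilon/t}\psi$. Then $\|Tv-v\|\le\varepsilon/t$, so $\|T^tv-v\|\le\varepsilon$. With $L=C(t/\varepsilon)^r$, two applications of (3) give

$$T^t\psi\ge T^tv(\cdot-L)-\varepsilon\ge v(\cdot-L)-2\varepsilon\ge\psi(\cdot-2L)-3\varepsilon.$$

The upper bound is symmetric. ∎

**Proof of Lemma 2.** Choose a compact interval $I$ around $x_0$ on which the hypothesis holds. Put

$$y^n_s=\max_{x\in I}\,\bigl(u_n(s,K_nx)-h\bigr)e^{-\theta(x-x_0)}.$$

By upper semicontinuity, the maximum is attained at some $x_{n,s}$. By (1) and the strictness of the hypothesis, $y^n_s\to q$ and $x_{n,s}\to x_0$.

Fix $s\in Z$ and put $\mu=e^{\theta(x_{n,s}-x_0)}$. For large $n$, the number $u_n(s',K_nx_{n,s}-g)-h$ is at most $\mu e^{-\theta g/K_n}y^n_{s'}$ if $s'\in Z$. If $s'\notin Z$, it is at most $\mu d_{s'}$, by (1). Average over $s'$, apply $\operatorname{val}$, and divide by $\mu$. ∎

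**Proof of Lemma 3.** Monotonicity of $\operatorname{val}$ and the patch inequality give $Tu(s,k)\ge h+\mu(y_s-\rho_s)$. ∎

### A.2 Convergence at a Given Scale

**Proof of Lemma 4.** Write $u_\lambda=R_\lambda\varphi_\lambda$. Let $u$ and $v$ be limits of the rescaled profiles along sequences $\lambda_n$ and $\lambda'_n$. Take $u$ right-continuous and $v$ left-continuous.

By symmetry, it suffices to show $u\le v(\cdot+\tau)$ for every $\tau>0$. Suppose instead that $\sup(u-v(\cdot+\tau_0))>4\varepsilon$ for some $\tau_0,\varepsilon>0$.

*Step 1: regularization.* Choose $\iota>0$ with $\sqrt{2\iota}<\tau_0/2$, and set

$$\bar u(s,x)=\max_z\Bigl[u(s,z)-\frac{(z-x)^2}{2\iota}\Bigr],\qquad \underline v(s,x)=\min_z\Bigl[v(s,z)+\frac{(z-x)^2}{2\iota}\Bigr].$$

The optimizers satisfy $|z-x|<\tau_0/2$. Both functions are $[0,1]$-valued, nondecreasing and Lipschitz, with limits $w^\pm$. The functions $\bar u+x^2/(2\iota)$ and $-\underline v+x^2/(2\iota)$ are convex.

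For $1<\sigma<1+\varepsilon$ and $\tau\ge\tau_0$, let

$$M(\sigma,\tau)=\sup_{s,x}\,\bigl[\sigma\bar u(s,x)-\underline v(s,x+\tau)\bigr].$$

This function is Lipschitz. It exceeds $4\varepsilon$ at $\tau=\tau_0$, and its upper limit as $\tau\to\infty$ is at most $\varepsilon$. By the theorems of Rademacher and Fubini, there is therefore a $\tau>\tau_0$ for which

$$\Omega=\{\sigma: M\text{ is differentiable at }(\sigma,\tau),\ M>3\varepsilon,\ \partial_\tau M<0\}$$

has positive measure. Fix this $\tau$.

For $\sigma\in\Omega$ the supremum is attained, since the limits as $x\to\pm\infty$ are at most $\varepsilon$. At a maximum of a sum of two semiconvex functions, both summands are differentiable. Varying $x$, $\tau$ and $\sigma$ shows that every maximizer $(s,x)$ satisfies

$$\sigma\bar u_x(s,x)=\underline v_x(s,x+\tau)=-\partial_\tau M>0,\qquad \bar u(s,x)=\partial_\sigma M. \tag{4}$$

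*Step 2: a generic contact point.* Call $x$ *regular* if two conditions hold:

- The right derivatives of all $\bar u(s,\cdot)$ and $\underline v(s,\cdot+\tau)$ are differentiable at $x$.
- Any two of these functions that agree at $x$ have the same second-order expansion there.

Almost every $x$ is regular. The first condition holds almost everywhere by semiconvexity. Given the first, the second can fail only at isolated points of a coincidence set, and these are countable.

Let $A_s$ be the set of $x$ such that $(s,x)$ is a maximizer for some $\sigma\in\Omega$. By (4), that $\sigma$ equals

$$H_s(x):=\underline v_x(s,x+\tau)/\bar u_x(s,x).$$

Take $x_1,x_2\in A_s$, and put $W=H_s(x_1)\bar u(s,\cdot)-\underline v(s,\cdot+\tau)$ and $L=3/\iota$. The function $W+Lx^2/2$ is convex, and $W$ is maximal at $x_1$. Hence

$$W(x_2)+\frac{W'(x_2)^2}{2L}\le W(x_1)\le W(x_2)+\frac L2(x_1-x_2)^2.$$

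Thus $|W'(x_2)|\le L|x_1-x_2|$. Since $W'(x_2)=(H_s(x_1)-H_s(x_2))\,\bar u_x(s,x_2)$, the function $H_s$ is Lipschitz on each set $A_s\cap\{\bar u_x\ge1/j\}$.

Consequently $H_s$ maps the irregular points of $A_s$ to a null set. The points where $H_s'=0$ also have a null image, as for any real function. Choose $\sigma\in\Omega$ outside all these images.

Let $x$ belong to a maximizer for this $\sigma$, and let $Z$ be the set of all $s$ for which $(s,x)$ is a maximizer. By (4), the values $\bar u(s,x)$ agree on $Z$, and hence so do the values $\underline v(s,x+\tau)$. By regularity, their second derivatives $X$ and $Y$ are also independent of $s\in Z$. Maximality gives $\sigma X\le Y$, and $H_s'(x)\ne0$ gives $\sigma X<Y$.

Put $\pi=-\partial_\tau M>0$. Choose $\theta\ne0$ with $\sigma X<\pi\theta<Y$, and let $q=\pi/\theta$.

*Step 3: returning to $u$ and $v$.* For all $s\in Z$, the optimizers defining $\bar u(s,x)$ and $\underline v(s,x+\tau)$ are

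$$z=x+\iota\pi/\sigma,\qquad z'=x+\tau-\iota\pi.$$

The choice of $\iota$ gives $z<z'$. For every state and every $j$,

$$u(s,z+j)\le\bar u(s,x+j)+\frac{(z-x)^2}{2\iota},\qquad v(s,z'+j)\ge\underline v(s,x+\tau+j)-\frac{(z'-x-\tau)^2}{2\iota},$$

with equality when $s\in Z$ and $j=0$.

Therefore $h=\sigma u(s,z)-q$ and $h'=v(s,z')-q$ do not depend on $s\in Z$, and $h-h'\ge M>3\varepsilon$. For $s\in Z$ and small $j\ne0$,

$$\sigma u(s,z+j)-h<qe^{\theta j}<v(s,z'+j)-h'. \tag{5}$$

For $s'\notin Z$, the pair $(s',x)$ is not a maximizer. So we can choose $d_{s'}$ with

$$\sigma u(s',z)-h<d_{s'}<v(s',z')-h'. \tag{6}$$

*Step 4: transferring a patch.* Put $\rho_s=\sigma(\varphi(s,z+)-u(s,z))+\varepsilon$. Apply Lemma 2 to $\sigma u_{\lambda_n}$ at $z$, and use $u_\lambda-Tu_\lambda=\lambda(\varphi_\lambda-u_\lambda)$ together with (1). For each $\eta>0$, the statement

> there is a $(\theta\lambda^r,d,\lambda\rho)$-patch within distance $\eta$ of $q$

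then holds at $\lambda=\lambda_n$ for all large $n$. For small $\lambda$ this statement is definable. By (O1), it holds for all sufficiently small $\lambda$. We thus obtain such patches $y^n\to q$ along the other sequence $\lambda'_n$.

Let $K_n=(\lambda'_n)^{-r}$ and use left-continuous versions. Minimize

$$u_{\lambda'_n}\bigl(s,K_n(z'+j)\bigr)-y^n_se^{\theta j}$$

over $s\in Z$ and $j$ in a small compact interval around $0$. By (1) and (5), the minimum tends to $h'$ and the minimizers $j_n$ tend to $0$. Pass to a subsequence on which the minimizing state $s$ is fixed. The values of $u_{\lambda'_n}$ at the minimizers tend to $v(s,z')$.

By (1) and (6), Lemma 3 applies for large $n$, with $\mu=e^{\theta j_n}$. Divide its conclusion by $\lambda'_n$ and let $n\to\infty$:

$$\varphi(s,z'-)-v(s,z')\le\sigma\bigl(\varphi(s,z+)-u(s,z)\bigr)+\varepsilon.$$

Since $z<z'$, we have $\varphi(s,z+)\le\varphi(s,z'-)$. It follows that $h-h'\le(\sigma-1)+\varepsilon<2\varepsilon$, a contradiction. ∎

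**Proof of Lemma 5.** Iterating (3) shows that, for fixed $m$, all subsequential limits of $(R_\lambda^m\psi)^{[\lambda^{-r}]}$ tend to $w^\pm$ at $\pm\infty$. By Lemma 4 and induction on $m$, these profiles converge as $\lambda\to0$.

We next use the following estimate, of the type found in [15]:

$$\|R_\lambda^mv-T^tv\|\le\|Tv-v\|\sqrt{(m/\lambda-t)^2+m/\lambda^2+t}. \tag{7}$$

To verify it, call the left side $e(m,t)$. We have $e(0,t)\le t\|Tv-v\|$ and $e(m,0)\le(m/\lambda)\|Tv-v\|$. For $m,t\ge1$,

$$e(m,t)\le\frac{\lambda\,e(m-1,t)+e(m,t-1)}{1+\lambda}.$$

The expression under the root in (7) satisfies this recursion with equality. Concavity of the square root completes the induction.

Let $D_t(u,v)$ be the infimum of those $\varepsilon$ for which $u(\cdot-\varepsilon t^r)-\varepsilon\le v\le u(\cdot+\varepsilon t^r)+\varepsilon$. This is the Lévy distance at scale $t^r$. It is at most $\|u-v\|$, and neither $T$ nor $R_\lambda$ increases it.

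Given $\varepsilon$, tightness provides a constant $N$ such that $v=R_{N/t}\psi$ satisfies $D_t(v,\psi)\le\varepsilon$ for $t\ge N$. Also $\|Tv-v\|\le N/t$. By (7) with $\lambda=m/t$,

$$D_t(T^t\psi,R_{m/t}^m\psi)\le2\varepsilon+N\sqrt{1/m+1/t}.$$

For a sufficiently large fixed $m$, the right side is eventually at most $3\varepsilon$. The profiles $(R_{m/t}^m\psi)^{[t^r]}$ converge. Hence any two subsequential limits of $(T^t\psi)^{[t^r]}$ are within Lévy distance $6\varepsilon$. As $\varepsilon$ is arbitrary, the sequence converges. Lemma 1 gives the limits at $\pm\infty$. ∎

### A.3 Finding the Next Scale

**Proof of Lemma 6.** Take limits in $U_{t+1}(xt^\beta)=TU_t(xt^\beta)$ at a continuity point $x$ of $F$. This shows that the vector $F(x)$, viewed as a constant profile, is fixed by $T$. So are the limits $w^\pm=F(0\pm)$.

Choose $\delta_N\to0$ so slowly that $K_N=\delta_NN^\beta\to\infty$ and, for each $x\ne0$, we have $U_t(K_Nx)\to\psi(x)$ uniformly in $N/2\le t\le N$. A diagonal argument gives such a choice. Using right-continuous versions, put

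$$u_N=\max_{N/2\le t\le N}\bigl(U_t-3(N-t)/N\bigr).$$

Then $u_N^{[K_N]}\Rightarrow\psi$. At every point, the maximum is attained at some $t\ge2N/3$. For large $N$ the index $t-1$ is therefore also in range, which gives $u_N\le Tu_N+3/N$.

On $Z_\ell$, the function $\ell+q-qe^{-x}$ lies above $\psi$ near $0$, with equality only at $0$. Lemma 2 yields, for large $N$,

$$\Lambda_\ell(K_N,q,\eta)\le4/N=o(K_N^{-1/\beta}).$$

By (O2), the estimate extends from this sequence to all $K\to\infty$. ∎

**Proof of Lemma 7.** Fix $0<\varepsilon<1$. Call the entries of $w^+$ *levels*. Let $\Delta$ be the least gap between distinct levels, or $1$ if there is only one level. Put

$$\kappa=\frac{\varepsilon\Delta}{2|S|^2},\qquad j_0=\frac\kappa{10},\qquad\eta=\frac{j_0^2}{72}.$$

*Step 1: uniformity in $q$.* Consider the infimum of those $K_0\ge\Gamma$ for which $\Lambda_\ell(K,q,\eta)\le K_0K^{-1/r}$ for all $K\ge K_0$ and all $\ell$. It is a finite definable function of $q$. By (O2), applied in the variable $1/q$, there are $C\ge1$ and $q_0>0$ such that

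$$\Lambda_\ell(K,q,\eta)\le q^{-C}K^{-1/r}\qquad\text{whenever }q\le q_0\text{ and }K\ge q^{-C}. \tag{8}$$

Let $\delta=\min(1/2,q_0,1/C)$. Let $K_1=C_*\lambda^{-r}$, where $C_*$ is a large constant independent of $\lambda$. For $k>0$ put $\xi(k)=(K_1/k)^\delta$.

Let $u$ be the left-continuous version of $R_\lambda\psi$. We will prove

$$u(k)\ge w^+-\xi(k)-2\varepsilon\qquad(k>0). \tag{9}$$

Since $u\ge w^-$, and $\xi(k)\le\varepsilon$ for $k\ge\varepsilon^{-1/\delta}K_1$, this proves the lemma.

*Step 2: isolating one level.* For each level $\ell$ let

$$m_\ell=\sup\{\ell-u(s,k)-\xi(k):w^+_s=\ell,\ k>0\}.$$

Suppose that some $m_\ell$ exceeds $2\varepsilon$. Choose $\sigma\in[1,1+\varepsilon]$ so that the numbers $m_\ell+(\sigma-1)\ell$ differ pairwise by at least $\kappa$. This is possible because each pair excludes an interval of length at most $2\kappa/\Delta$.

Let $m$ be the largest of these numbers, and let $\ell$ be its level. Then $m_\ell>\varepsilon$. The supremum $m_\ell$ is attained at some $(s_1,k_0)$, because $u$ is lower semicontinuous and tends to $w^+$. Necessarily $k_0>K_1$ and $s_1\in Z:=Z_\ell$.

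For all $k>0$ we have

$$u(s,k)\ge\sigma\ell-m-\xi(k)\quad(s\in Z),\qquad u(s',k)\ge\sigma w^+_{s'}-m-\xi(k)+\kappa\quad(s'\notin Z). \tag{10}$$

The first inequality is an equality at $(s_1,k_0)$. For other levels, the second follows from the choice of $\sigma$. For a state of level $\ell$ outside $Z$, it follows from $u(s',\cdot)\equiv\ell$ and $m_\ell>\kappa$.

*Step 3: inserting a patch.* Put

$$K=k_0/3,\qquad\xi_0=\xi(k_0)<1,\qquad Q=\delta\xi_0/3,\qquad q=Q/\sigma.$$

The function $\chi(j)=Qe^{-j}-\xi(k_0+Kj)$ has $\chi'(0)=0$. For $|j|\le1/10$,

$$\chi''(j)=Q\Bigl[e^{-j}-\frac{1+\delta}3(1+j/3)^{-\delta-2}\Bigr]\ge Q/3.$$

Take a patch $y$ attaining $\Lambda_\ell(K,q,\eta)$. Let $h$ be the minimum of $u(s,k_0+Kj)-\sigma y_se^{-j}$ over $s\in Z$ and $|j|\le j_0$, attained at $(s_*,j_*)$. By (10), and by evaluating at $(s_1,0)$,

$$\sigma\ell-m+\chi(0)+Qj_*^2/6-2\eta Q\ \le\ h\ \le\ \sigma\ell-m+\chi(0)+\eta Q.$$

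Hence $|j_*|\le j_0/2$. For large $C_*$ we also have $\Gamma/K\le j_0/2$. So all points within $\Gamma$ of $k_*=k_0+Kj_*$ lie in the window $|k-k_0|\le Kj_0$.

Put $\mu=\sigma e^{-j_*}\le3$. On the window, $|\xi(k)-\xi_0|\le j_0$. Since $|d_{s'}|\le2$, for $s'\notin Z$ and $k$ in the window we get

$$h+\mu d_{s'}\le\sigma w^+_{s'}-m-\xi(k)+3\eta+5j_0\le u(s',k).$$

Thus Lemma 3 applies at $(s_*,k_*)$. Moreover $y<0$ and $(1+\eta)Q\le\xi_0$, so

$$u(s_*,k_*)\le h\le\sigma\ell-m=\ell-m_\ell<\ell-\varepsilon.$$

The resolvent equation now gives

$$\lambda\varepsilon<(u-Tu)(s_*,k_*)\le3\Lambda_\ell(K,q,\eta). \tag{11}$$

*Step 4: the contradiction.* Since $\delta C\le1$, we have $q^{-C}\le C_1K/K_1$, where $C_1=3(6/\delta)^C$. If $C_*\ge C_1$, then (8) applies.

For $r=0$ it gives $\Lambda_\ell=0$. For $0<r\le1$, using $K\ge K_1/3$, it gives

$$\Lambda_\ell(K,q,\eta)\le C_13^{1/r}K_1^{-1/r}=C_1(3/C_*)^{1/r}\lambda.$$

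In both cases (11) fails for large $C_*$. This proves (9). ∎

**Proof of Lemma 8.** Choose $\delta$ small and then $t_0$ large. For $t\ge t_0$, both $U_t$ and $T^t\psi$ then have the following properties:

- They lie between $w^--\varepsilon/2$ and $w^++\varepsilon/2$ on $|k|\le2\delta t^\beta$.
- They are within $\varepsilon/2$ of $\psi$ on $\delta t^\beta\le|k|\le2\delta t^\beta$.

For $U_t$, this follows from convergence to $F$. For $T^t\psi$, it follows from Lemma 1 and $r<\beta$. Enlarge $t_0$ so that $\delta(t+1)^\beta+\Gamma\le2\delta t^\beta$ for $t\ge t_0$.

We prove the claimed inequalities on $|k|\le2\delta t^\beta$ by induction. At $t_0$, choose $C$ so large that $T^{t_0}\psi(k\pm C)=w^\pm$ throughout this range. At time $t+1$, the inequalities for $|k|\ge\delta(t+1)^\beta$ follow from the second property and monotonicity. For smaller $|k|$, apply $T$ to the inequalities at time $t$. ∎

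### A.4 The Limit Theorem

**Proof of Theorem 1.** Apply (O2) to the defect functions of the game and its mirror game, for all sets $Z$, treating every argument except $K$ as a parameter. Let $E$ consist of the reciprocals of the resulting exponents $\gamma>1$.

*The first scale.* Since $G$ is absorbing, the vectors $T^n\mathbf 1_{S\setminus G}$ decrease to a fixed point $w$. Let $\psi_0=(0,w)$, so that $U_t\ge T^t\psi_0$. Given $\varepsilon$, for large $n$ we have

$$U_n\le\psi_0(\cdot+\Gamma n)+\varepsilon\le T^n\psi_0(\cdot+2\Gamma n)+\varepsilon.$$

Hence $U_t\le T^t\psi_0(\cdot+2\Gamma n)+\varepsilon$ for all $t\ge n$. By Lemmas 1 and 5, $(T^t\psi_0)^{[t]}$ converges. Therefore $U_t^{[t]}$ converges to the same limit $F_0$.

*The descent.* Suppose $U_t^{[t^{\alpha_i}]}\Rightarrow F_i$, and let $\psi=(F_i(0-),F_i(0+))$. By Lemma 6, all defects of $\psi$ and of its mirror image are $o(K^{-1/\alpha_i})$. By (O2), they are all $O(K^{-1/r})$ for a single $r\in E\cup\{0\}$ with $r<\alpha_i$. Lemma 7, applied to both games, shows that $\psi$ is $r$-tight.

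If $r>0$, put $\alpha_{i+1}=r$. Lemmas 5 and 8 give items 1 and 2 for $i+1$. If $r=0$, put $m=i$. Lemmas 1 and 8 give item 3. Since $E$ is finite, the second case eventually occurs. ∎

**Proof of Corollary 1.** Put $\vartheta=1-p$ and evaluate all profiles at $s_0$. Suppose $F_i(-\infty)<\vartheta<F_i(\infty)$. By (2), the lower and upper limits of $(\mathcal B_t(p)-ft)/t^{\alpha_i}$ lie in the bounded interval

$$\{x:F_i(x-)\le\vartheta\le F_i(x+)\}.$$

This interval is a single point for all but countably many $\vartheta$. Taking $i=0$ and $f=0$ proves the convergence in item 1. Its first claim holds because the cost never exceeds $t$.

For item 2, exclude the finitely many values $F_i(0\pm)$. By item 2 of Theorem 1, there are two cases.

- If $F_m(0-)<\vartheta<F_m(0+)$, item 3 of the theorem gives $\mathcal B_t(p)=ft+O(1)$.
- Otherwise, for some $i\ge1$, the number $\vartheta$ lies in $(F_i(-\infty),F_i(\infty))$ but outside $[F_i(0-),F_i(0+)]$. The displayed interval then excludes $0$, which gives both remaining claims.

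For item 3, $\liminf_t\mathcal B_t(p)/t=0$ implies $\vartheta\le\Phi(0+)$. Since $\Phi(0-)=0$, item 2 applies with $f=0$ unless $\vartheta=\Phi(0+)$. ∎

## B Which Exponents Occur? (Section 5)

### B.1 Turn-Based Games

**Proof of Lemma 9.** Write $Z=Z_\ell$. Take $q=1$ and sequences $\eta_n\to0$ and $K_n\to\infty$ along which the defects $\rho_n$ satisfy $K_n\rho_n\to0$. If $\Lambda_\ell=o(K^{-2})$, require $K_n^2\rho_n\to0$. Let $y^n\to-1$ be the corresponding patches. Along a subsequence, the same pure move of the maximizer is optimal at each $s\in Z$. Fix these moves.

A *pair* consists of a state $s\in Z$ and a reply of the minimizer. It is *internal* if all its successors lie in $Z$. We write $\mathbb E$ and $\operatorname{Var}$ for the mean and variance over the successor.

Letting $n\to\infty$ in the patch inequality gives, for every pair,

$$\sum_{s'\notin Z}P(s')\,(w^+_{s'}-\ell)\ge0.$$

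Now fix any $q,\eta$ and $z\in\mathbb R^Z$, and consider $y_s=-qe^{z_s/K}$. The exit payoffs include the margin $\eta$. So for large $K$ the patch inequality holds with $\rho=0$ at every pair that is not internal. It remains to choose $z$ for the internal pairs.

Write $y^n_s=-\exp(z^n_s/K_n)$. For uniformly small $X$ we have $\log\mathbb Ee^X\ge\mathbb EX+\operatorname{Var}(X)/3$. Taking logarithms at an internal pair therefore gives

$$z^n_s-g-\mathbb Ez^n\ \ge\ \frac{\operatorname{Var}(z^n)}{3K_n}-2K_n\rho_n. \tag{12}$$

Thus the finite linear system $z_s\ge g+\mathbb Ez$, over internal pairs, is solvable with arbitrarily small error. Hence it is solvable. For any solution $z$, Taylor expansion shows that $-qe^{z/K}$ is a patch with $\rho=O(K^{-2})$. This proves item 1.

For item 2, choose $z$ in the relative interior of the solution set. Call a pair *tight* if its inequality is an equality. By Farkas' lemma, there are weights $\nu>0$ on the tight pairs such that

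$$\sum\nu\,(x_s-\mathbb Ex)=0\quad\text{for all }x\in\mathbb R^Z,\qquad\text{and}\qquad\sum\nu\,g=0. \tag{13}$$

Consider the equations

$$z^*_s=g+z^*_{s'}\qquad\text{for every tight pair and each of its successors }s'. \tag{14}$$

If $g\ge0$, then (13) forces $g=0$ on tight pairs, so $z^*=0$ solves them.

If $K_n^2\rho_n\to0$, sum (12) with weights $\nu$. The left sides sum to $0$, so $\operatorname{Var}(z^n)\to0$ on tight pairs. Each left side is at least $-o(1)$, so each tends to $0$. Hence $z^n$ solves (14) with vanishing error, and an exact solution $z^*$ exists.

In either case, $x=z-z^*$ satisfies $x_s=\mathbb Ex$ on tight pairs. Applying (13) to $x^2$ gives $\operatorname{Var}(x)=0$ there. So $z$ itself solves (14).

For $y=-qe^{z/K}$ and $\rho=0$, the patch inequality is now an equality at tight pairs. At the other internal pairs it is strict for large $K$. ∎

**Proof of Lemma 10.** Let $\mathcal M$ be the finite set of mean costs of recurrent classes outside $G$, over all pairs of pure memoryless strategies. Its elements are rational. Fix a rational $x\notin\mathcal M$, and change the cost inside $G$ to $x+1$. Call a recurrent class *cheap* if its mean is below $x$, and *expensive* otherwise.

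The one-step games have pure saddle points, so $V_t$ is unchanged if the adversary moves first. We use the following result of [10]: in a finite turn-based stochastic game, both players have pure memoryless optimal strategies for the objective that the lower limit of the average cost exceeds $x$. Let $1-\nu(x)$ be its value. Then $\nu(x)$ is the max-min probability, over pure memoryless strategies, of ending in a cheap class. It depends only on which elements of $\mathcal M$ lie below $x$.

Fix the adversary's optimal strategy. Let $Y$ be the union of the expensive classes of all pure memoryless replies. Any reply reaches $Y$ with probability at most $1-\nu(x)$, since from $Y$ the agent can win almost surely.

All recurrent classes outside $Y$ are cheap. By linear programming duality, there are $\delta>0$ and $z\in\mathbb R^S$ with

$$z_s\ge c-x+\delta+\mathbb Ez$$

for every action at every $s\notin Y$. By Azuma's inequality, the probability of avoiding $Y$ for $t$ steps while spending more than $xt$ tends to $0$, uniformly over replies. Hence $\liminf_tV_t(s_0,xt)\ge\nu(x)$.

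The same argument with the players exchanged gives $\limsup_tV_t(s_0,xt)\le\nu(x)$. Thus $\Phi$ is constant on each component of $\mathbb R\setminus\mathcal M$. ∎

**Proof of Theorem 2.** Follow the descent in the proof of Theorem 1. After scale $1$, Lemmas 6 and 9 allow the choice $r=1/2$. After scale $1/2$, they allow $r=0$.

Suppose now that $f=0$ and the costs are nonnegative. Then $g\ge0$, so Lemmas 9 and 7 give the lower bound in (3) with $r=0$ immediately after scale $1$. The upper bound is automatic, because $w^-=0$ and a negative budget stays negative. So we may take $m=0$.

By Lemma 10, all but finitely many values of $1-p$ either exceed $\Phi(\infty)$ or lie strictly inside one of finitely many jumps of $\Phi$. The proof of Corollary 1, applied to each jump, gives the remaining statements. ∎

### B.2 Action-Dependent Disturbances

**Proof of Theorem 3.** Put $\alpha=1-m_0/m_1$ and $z=t^{-1/m_1}$. The states $(m,\cdot)$ form *stage* $m$.

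*Lower bound.* The agent runs independently with probability $z$ at each step. The first disturbance in a stage ends that stage, and it leads to the next stage with probability $z$. During one detour, stage $m$ is therefore entered with probability at most $z^{m-m_0}$. In particular, the sink is reached with probability at most $t^{-\alpha}$.

Any $m$ consecutive runs also end stage $m$, so its expected duration is at most $mz^{-m}$. One detour thus takes expected time at most $m_1^2z^{-m_0}=m_1^2t^{1-\alpha}$.

With $k$ disturbances there are at most $k$ detours. By the union bound and Markov's inequality, the agent misses the deadline with probability $O((k+1)t^{-\alpha})$. Hence $\mathcal B_t(p)=\Omega(t^\alpha)$.

*Upper bound.* The adversary disturbs at the first $J$ visits to the gate. At $(m,i)$ it disturbs with probability $z^{m-i}$. It uses at most $m_1J$ disturbances on every run.

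Put $D_m=(z/2)^{m_1-m}$. Define a potential by $L(m,0)=D_m$ and $L(m,i)=D_m(1-z^{m-i})$ for $i\ge1$. It is $0$ at the gate and $1$ at the sink. Set $L=0$ on $G$.

If the agent runs at $(m,i)$, put $\zeta=z^{m-i-1}$. The expected next potential is

$$z\zeta D_{m+1}+(1-z\zeta)D_m(1-\zeta)\ \ge\ D_m(1+\zeta-z\zeta)\ \ge\ L(m,i).$$

If the agent hides, the expected next potential is $(1-z^{m-i})D_m$. This equals $L(m,i)$ for $i\ge1$. For $i=0$ it is at least $L(m,0)-1/(2t)$.

Inside the detour $1-L\ge1/2$. So $1-L$ grows in expectation by a factor of at most $1+1/t$ per step. A disturbance at the gate multiplies it by $1-D_{m_0}$. If $J_n$ counts the gate disturbances in the first $n$ steps, then

$$(1+1/t)^{-n}\,(1-D_{m_0})^{-J_n}\,\bigl(1-L(s_n)\bigr)$$

is a nonnegative supermartingale that starts at $1$.

Reaching $G$ by time $t$ requires $J_t=J$. Its probability is therefore at most $e\,(1-D_{m_0})^J$. Since $D_{m_0}=2^{m_0-m_1}t^{-\alpha}$, some $J=O(t^\alpha)$ makes this at most $p$. ∎
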